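# The Conditional-Moment Theorem for Surrogate Policy Learning from One Descent Step

Claude

*Autonomous unpublished manuscript*

## Abstract

Bennett and Kallus (2020) showed that, under correct specification, minimizing a weighted logistic surrogate for policy value is equivalent to solving a conditional moment problem. Their semiparametric model and both of their estimators are built on this theorem. We prove it in a few lines, under the original hypotheses, by comparing a minimizer with one explicit competitor. The proof needs no interchange of minimization and expectation, no differentiation under an expectation, and no limiting argument. Fisher consistency follows at once. The same comparison gives a square-root regret bound with the best constant, which replaces a linear bound that we show to be false. We also derive their theorem on asymptotic regret directly from their definition of efficiency.

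## 1 Introduction

A common way to learn a treatment rule from observational data is to give each individual a score for the benefit of treatment. One then runs a logistic regression with the sign of the score as label and its magnitude as weight. Bennett and Kallus (2020), henceforth BK, observed that this can waste information. If the policy class is correctly specified, the optimal parameter satisfies a moment equation conditionally on the context, whereas the regression uses only finitely many averages of that equation.

This is their Theorem 2, which we regard as their main theorem because their efficiency analysis and algorithms start from it. We give a simpler proof of it. From any utility function we take one step against the conditional moment, scaled by the conditional mean weight. The loss falls by at least a weighted mean square of the moment, so the moment must vanish at a minimizer.

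Our results are numbered to match the February 2020 arXiv version of BK, and our comments refer to that version. Theorems 1, 2 and 4 are theirs, at full strength. Their Lemma 1 and Theorem 3 are false as printed, so we give counterexamples and corrected statements. Appendix A contains the proofs.

### 1.1 Setting and Assumptions

An observation consists of a context $X$, a treatment $T\in\{-1,1\}$ and an outcome $Y=Y(T)$, where $Y(\pm1)$ are the potential outcomes. A policy is a measurable map $\pi$ from contexts to treatments, and its value is
$$J(\pi)=\mathbb E[\pi(X)(Y(1)-Y(-1))].$$
A *utility function* is any measurable real-valued function $g$ of the context. It induces the policy $\operatorname{sign}g$, with ties broken in any fixed way. We are given a class $\{g_\theta:\theta\in\Theta\subseteq\mathbb R^d\}$ of utility functions and write $J(\theta)=J(\operatorname{sign}g_\theta)$. No smoothness or convexity in $\theta$ is assumed.

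### 1.2 Efficiency

This subsection is needed only for Theorem 4. We use the framework of BK, Section 1.2, which summarizes van der Vaart (2000, Chapter 25). For a regular estimator $\hat\theta_n$ of $\theta^*$, the error $W_n=\sqrt n(\hat\theta_n-\theta^*)$ converges in distribution. There is also a Gaussian vector $Z\sim\mathcal N(0,V)$, the same for all regular estimators, such that
$$\liminf_{n\to\infty}\mathbb E[c(W_n)]\ge \mathbb E[c(Z)]\tag{1}$$
whenever the sublevel sets of $c:\mathbb R^d\to\mathbb R$ are closed, convex and symmetric about zero. BK call the estimator *efficient* if (1) is an equality for every such $c$.

### 1.3 Related Work

The usual analysis of a surrogate loss passes to the minimum of the conditional loss at each context. See Friedman et al. (2000), Zhang (2004) and Bartlett et al. (2006) for classification, and Zhao et al. (2012), Jiang et al. (2019) and Wang (2026) for treatment rules.

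BK follow this route through two auxiliary lemmas. They assert that an unconstrained minimizer minimizes the conditional loss almost everywhere, and then differentiate that loss using the mean value and dominated convergence theorems. A complete proof of the first step requires a measurable competitor. The obvious candidate, the conditional log-odds, can be infinite, so a selection or truncation argument has to be added. Our competitor differs from the given function by at most $4$, and one inequality replaces both steps.

The descent step itself is classical. Böhning and Lindsay (1988) obtained monotone algorithms for logistic regression by replacing the curvature with a uniform bound, and context-by-context Newton steps underlie LogitBoost (Friedman et al., 2000). The works closest to our argument are Nitanda and Suzuki (2018), who note that excess risk controls the functional gradient, and Błasiok et al. (2023), who bound calibration error by the loss saved in one post-processing step. Both treat unweighted classification. Our contribution is to apply the device to BK's theorem, with a context-dependent step size that handles weights having only a first moment.

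Square-root regret bounds for the logistic loss are also well known (Zhang, 2004; Bartlett et al., 2006). Frongillo and Waggoner (2021) show that this order is unavoidable for a broad class of smooth losses.

## 2 The Logistic Reduction and Fisher Consistency

We first recall the reduction. It starts from a score $\psi$, such as the inverse-propensity score $TY/P(T\mid X)$ or its direct or doubly robust counterpart. Only the following properties of the score are used.

**Assumption 1.** $\mathbb E|\psi|<\infty$ and $\mathbb E[\psi\mid X]=\mathbb E[Y(1)-Y(-1)\mid X]$.

For $z\in\mathbb R$ and $s=\pm1$, the logistic loss is
$$l(z,s)=2\log(1+e^z)-(s+1)z=2\log(1+e^{-sz}).$$
With primes denoting derivatives in $z$, it satisfies
$$l\ge0,\qquad l'(z,s)=\tanh(z/2)-s,\qquad 0\le l''\le\tfrac12.\tag{2}$$
The surrogate risks of a utility function and of a parameter are
$$\mathcal L(g)=\mathbb E\big[|\psi|\,l(g(X),\operatorname{sign}\psi)\big]\in[0,\infty],\qquad L(\theta)=\mathcal L(g_\theta).$$
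The class is *correctly specified* if some $g_\theta$ minimizes $\mathcal L$ over all utility functions.

**Theorem 1 (Fisher Consistency; BK).** *Under Assumption 1 and correct specification, every minimizer $\theta^*$ of $L$ satisfies $J(\theta^*)=\max_\pi J(\pi)$, where the maximum is over all policies.*

Thus the surrogate has the right target. BK prove this by solving for the minimizer, whereas we read it off from the moment equation below.

## 3 The Conditional-Moment Reformulation

We now state the main theorem and describe the model that it determines.

### 3.1 The Main Theorem

Let
$$m(X;\theta)=\mathbb E\big[|\psi|\,l'(g_\theta(X),\operatorname{sign}\psi)\mid X\big].$$

**Theorem 2 (Conditional Moment Characterization; BK).** *Under Assumption 1 and correct specification, for every $\theta\in\Theta$,*
$$\theta\in\operatorname*{arg\,min}_{\Theta}L\quad\Longleftrightarrow\quad m(X;\theta)=0\ \text{ almost surely}.$$

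The implication from right to left is convexity. For the other, put $w=\mathbb E[|\psi|\mid X]$. The conditional loss has slope $m$ at $g_\theta(X)$ and curvature at most $w/2$. Moving by $-2m/w$ therefore lowers it by at least $m^2/w$.

### 3.2 The Model Determined by Correct Specification

Write $\sigma(z)=e^z/(1+e^z)$ and $\psi^\pm=\max(\pm\psi,0)$.

**Lemma 1 (Corrected Description of the Model).** *Under Assumption 1, the class is correctly specified if and only if some $\theta\in\Theta$ satisfies*
$$\mathbb E[\psi^+\mid X]=\sigma(g_\theta(X))\,\mathbb E[|\psi|\mid X]\quad\text{almost surely}.$$

BK have $P(\psi>0\mid X)$ in place of $\mathbb E[\psi^+\mid X]$. The two agree when $\psi=\pm1$, but not in general. For example, let $\psi$ be uniform on $\{\pm1/4\}$ and independent of $X$. Any class containing the zero function is then correctly specified, yet their equation would require $\sigma(g_\theta(X))=2$.

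Their interpretation survives the correction. Specification restricts one conditional moment of $\psi$ and leaves the rest of its conditional law free.

## 4 Consequences for Regret

We turn to the two notions of regret,
$$\operatorname{Regret}_J(\theta)=\max_\pi J(\pi)-J(\theta),\qquad \operatorname{Regret}_L(\theta)=L(\theta)-\inf_\Theta L.$$

### 4.1 From Surrogate Regret to Policy Regret

**Theorem 3 (Corrected Regret Bound).** *Under Assumption 1 and correct specification, for every $\theta\in\Theta$,*
$$\operatorname{Regret}_J(\theta)\le2\sqrt{\mathbb E|\psi|\cdot\operatorname{Regret}_L(\theta)}.$$
*The constant $2$ is best possible. There is no constant $K$ for which $\operatorname{Regret}_J\le K\operatorname{Regret}_L$ always holds, even when $|\psi|=1$.*

BK state the linear bound with $K=1$. Their proof takes the calibration function of the logistic loss to be linear, but it is quadratic near zero. Consequently, a surrogate regret of order $1/n$ gives a policy regret of order $n^{-1/2}$ by this route, rather than the $1/n$ they infer.

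### 4.2 From Efficiency to Optimal Surrogate Regret

Their conclusion about the surrogate regret is unaffected by this correction. It uses one more assumption.

**Assumption 2.** $L$ has a unique minimizer $\theta^*$. It lies in the interior of $\Theta$, and $L$ is twice differentiable there with positive definite Hessian $H$.

**Theorem 4 (Optimal Asymptotic Regret; BK).** *Let Assumption 2 hold and let $\hat\theta_n$ be regular. Then $n\operatorname{Regret}_L(\hat\theta_n)$ converges in distribution to a limit $A$. For every nonnegative nondecreasing $\phi$,*
$$\mathbb E[\phi(A)]\ge B_\phi:=\mathbb E\big[\phi(\tfrac12Z^\top HZ)\big],$$
*with equality if $\hat\theta_n$ is efficient.*

BK argue through the convolution theorem and Anderson's lemma. Those results already underlie (1), which we take as part of the setting, as they do. There is no need to invoke them again: it suffices to apply (1) to the indicator of the complement of an ellipsoid.

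## 5 Conclusion

The equivalence between surrogate minimization and the conditional moment problem follows from convexity and one descent step. The resulting moment equation gives Fisher consistency and the model implied by correct specification. The amount by which the step lowers the loss gives a sharp bound on policy regret.

## Appendix A: Proofs

We suppress the argument $X$ throughout and begin with the main theorem.

**Proof of Theorem 2.** Choose finite nonnegative versions of $a=\mathbb E[\psi^+\mid X]$ and $b=\mathbb E[\psi^-\mid X]$, and put
$$w=a+b,\qquad C(z)=a\,l(z,1)+b\,l(z,-1).$$
Fix $\theta$, and write $g=g_\theta$ and $m=m(X;\theta)$. Splitting on the sign of $\psi$ and conditioning on $X$ gives, for every utility function $f$,
$$\mathcal L(f)=\mathbb E[C(f)],\qquad m=a\,l'(g,1)+b\,l'(g,-1)=C'(g).\tag{3}$$
Here the factors $l$ and $l'$ come out of the conditional expectation because $l$ is nonnegative and $l'$ is bounded. By (2), $C\ge0$ and $0\le C''\le w/2$.

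Suppose $m=0$ almost surely. Then $g$ is almost surely a stationary point of the convex function $C$, so $C(g)\le C(f)$ for every $f$. Taking expectations shows that $g$ minimizes $\mathcal L$, and in particular $\theta$ minimizes $L$.

For the converse, take $f=g-2m/w$. Where $w=0$ we have $m=0$, and we read $0/0$ as $0$. Taylor's theorem gives
$$C(f)\le C(g)+m(f-g)+\frac w4(f-g)^2=C(g)-\frac{m^2}{w},$$
and hence
$$\mathcal L(f)+\mathbb E[m^2/w]\le\mathcal L(g).\tag{4}$$
If $\theta$ minimizes $L$, correct specification gives both $\mathcal L(g)\le\mathcal L(f)$ and $\mathcal L(g)\le\mathcal L(0)=2\log 2\cdot\mathbb E|\psi|<\infty$. So (4) forces $\mathbb E[m^2/w]=0$, and $m=0$ almost surely. ∎

The next three proofs keep this notation. Let $\tau=a-b=\mathbb E[\psi\mid X]$, so that $J(\pi)=\mathbb E[\pi\tau]$ and $\max_\pi J(\pi)=\mathbb E|\tau|$. By (2) and (3),
$$m=w\tanh(g/2)-\tau=2\big(w\,\sigma(g)-a\big).\tag{5}$$

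**Proof of Theorem 1.** At a minimizer, Theorem 2 and (5) give $\tau=w\tanh(g/2)$. Since $w\ge0$, we have $\tau\operatorname{sign}g=|\tau|$. Thus $J(\theta^*)=\mathbb E|\tau|$. ∎

**Proof of Lemma 1.** By (5), the stated equation says that $m=0$. Under correct specification $L$ has a minimizer, and Theorem 2 gives $m=0$ there. Conversely, the convexity argument in the proof of Theorem 2 did not use specification. It shows that $m=0$ makes $g_\theta$ a minimizer of $\mathcal L$ over all utility functions. ∎

**Proof of Theorem 3.** Inequality (4) holds for every $\theta$, and correct specification gives $\mathcal L(f)\ge\inf_\Theta L$, where the infimum is finite. Hence $\mathbb E[m^2/w]\le\operatorname{Regret}_L(\theta)$.

Wherever $\tau\operatorname{sign}g\ne|\tau|$, we have $\tau g\le0$, and then $|\tau|\le|m|$ by (5). This and the Cauchy–Schwarz inequality give
$$\operatorname{Regret}_J(\theta)=\mathbb E\big[|\tau|-\tau\operatorname{sign}g\big]\le2\,\mathbb E|m|\le2\sqrt{\mathbb E[w]\,\mathbb E[m^2/w]}.$$
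Since $\mathbb E[w]=\mathbb E|\psi|$, the bound follows.

For sharpness, let $X$ be constant and $T$ uniform. Let $S\in\{-1,1\}$ be independent of $T$ with mean $\delta\in(0,1)$, and set $Y(t)=tS/2$. The inverse-propensity score is then $\psi=S$. Take $g_\theta\equiv\theta$ for $\theta\in\mathbb R$, so that
$$L(\theta)=-(1+\delta)\log\sigma(\theta)-(1-\delta)\log(1-\sigma(\theta)).$$
The minimum is attained where $\sigma(\theta)=(1+\delta)/2$, and the class is correctly specified because $X$ is constant. Every $\theta<0$ has $\operatorname{Regret}_J(\theta)=2\delta$, whereas
$$\lim_{\theta\uparrow0}\operatorname{Regret}_L(\theta)=(1+\delta)\log(1+\delta)+(1-\delta)\log(1-\delta)=\delta^2+O(\delta^4).$$
Letting $\theta\uparrow0$ and then $\delta\downarrow0$ sends $\operatorname{Regret}_J/\sqrt{\operatorname{Regret}_L}$ to $2$ and $\operatorname{Regret}_J/\operatorname{Regret}_L$ to infinity. ∎

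**Proof of Theorem 4.** Put $q(v)=\frac12v^\top Hv$, and let $W$ be the limit in distribution of $W_n$. Assumption 2 gives $\operatorname{Regret}_L(\theta^*+v)=q(v)+o(\|v\|^2)$. Therefore $n\operatorname{Regret}_L(\hat\theta_n)=q(W_n)+o_p(1)$, which converges in distribution to $A=q(W)$.

For $t\ge0$, the set $\{q\le t\}$ is closed, convex and symmetric, so (1) applies to $c=\mathbf 1\{q>t\}$. If $t$ is not an atom of $A$, this gives
$$P(A>t)=\lim_{n\to\infty} P(q(W_n)>t)\ge P(q(Z)>t),$$
with equality for an efficient estimator. Right-continuity extends both statements to all $t\ge0$. Thus $A$ stochastically dominates $q(Z)$, and the two have the same law in the efficient case. Applying the nondecreasing function $\phi$ and taking expectations completes the proof. ∎
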